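# Two-sided polynomial acceleration of subproper splittings and inscribed ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend Notay's convergence theory of polynomially accelerated subproper splittings $A=B-C$ to non-Hermitian $A$, allowing polynomials in both $B^+A$ and $B^+A^*$. We assume that the system is consistent, that $B$ is Hermitian positive semidefinite, that $A$ and $A^*$ have the same kernel, and that the field of values of the regular part of the pencil lies in a given compact convex set $E\not\ni0$. The optimal worst-case convergence factor is then the largest Chebyshev factor $\rho$ of an ellipse *inscribed* in $E$. A recurrence of bounded length, with one solve with $B$ and one product by each of $A$ and $A^*$ per step, has relative energy error at most $2\rho^k+\rho^{2k}$ after $k$ steps. No scheme of the same degree guarantees less than $\rho^k$. Unless $E$ is an ellipse or a segment, $\rho$ is strictly smaller than the optimal factor for polynomials in $B^+A$ alone. We also give a scalar criterion for the geometric convergence of arbitrary symmetrized schemes on this class.

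**Keywords:** Singular linear systems, polynomial acceleration, field of values, optimal convergence factor.

## 1. Introduction and notation

We wish to solve

$$Ax=b,\qquad b\in R(A), \tag{1.1}$$

where the $n\times n$ matrix $A\neq0$ need be neither regular nor Hermitian. A splitting $A=B-C$ is given, with $B$ Hermitian positive semidefinite and

$$N(B)\subset N(A)=N(A^*). \tag{1.2}$$

Then $R(A)\subset R(B)$, so the splitting is subproper. Put $V=R(B^+A)$.

Throughout, $E\subset\mathbb C$ is a compact convex set with more than one point, and $0\notin E$. The splitting is said to be *of class $E$* if

$$\frac{(v,Av)}{(v,Bv)}\in E\quad\text{for all } v\in V,\ v\ne0. \tag{1.3}$$

For instance, if $A+A^*$ is positive semidefinite with kernel $N(A)\supset N(B)$, then (1.2) holds and the splitting is of class $E$ for some $E$.

The schemes to be studied are

$$x_k=x_0+Q\,s_k[B^+A,B^+A^*]\,B^+(b-Ax_0),\qquad k\ge1. \tag{1.4}$$

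Here $Q$ is a projector with $N(B)\subset N(Q)\subset N(A)$, and $s_k$ is a polynomial in $\nu$ and $\bar\nu$ of total degree less than $k$. The brackets mean that $\nu^i\bar\nu^j$ is replaced by the average of all products of $i$ factors $B^+A$ and $j$ factors $B^+A^*$. We write

$$p_k(\nu)=1-\nu s_k(\nu,\bar\nu),\qquad M_k=\max_{\nu\in E}|p_k(\nu)|. \tag{1.5}$$

A scheme is called *one-sided* if $s_k$ does not involve $\bar\nu$.

For Hermitian positive semidefinite $A$, Notay [18, Theorems 4.1 and 4.2] proved that (1.4) converges to a solution for every $x_0$ exactly when $p_k\to0$ on $\sigma(B^+A)\setminus\{0\}$. He also showed that the maximum of $|p_k|$ on this set bounds the relative error in the $A$-seminorm.

The one-sided theory for non-Hermitian matrices is by now well understood. Singular systems are treated in [12], and the Crouzeix–Palencia theorem [9] bounds a polynomial of a matrix by an absolute constant times its maximum on the field of values. Let $\psi_E$ map the unit disc conformally onto the complement of $E$, with $\psi_E(0)=\infty$, and put

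$$q(E)=|\psi_E^{-1}(0)|. \tag{1.6}$$

By the Bernstein–Walsh inequality, every one-sided scheme has $M_k\ge q(E)^k$. Faber polynomials attain this factor (Eiermann [11], Beckermann [3]). When $E$ is an ellipse, it is the factor of the Chebyshev method (Manteuffel [17]).

We show that the adjoint allows one to pass this limit, and we determine by how much. Let "ellipse" mean a filled ellipse or a segment not reduced to a point, and define

$$\rho(E)=\max\{q(F):\ F\subset E,\ F\text{ an ellipse}\}. \tag{1.7}$$

For splittings of class $E$, and with $\rho=\rho(E)$, our results are as follows.

1. The least worst-case relative error at step $k$, in the energy seminorm (4.1), lies between $\rho^k$ and $2\rho^k+\rho^{2k}$ (Theorems 4.1 and 4.2). The upper bound is achieved by a short recurrence (Theorem 5.1). The lower bound extends to adaptive and randomized methods that use as many rounds of products by $A$ and $A^*$.
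2. One has $\rho(E)<q(E)$ unless $E$ is an ellipse. For the sector $|\arg\nu|\le\theta$, $1\le\operatorname{Re}\nu\le\kappa$, with $0<\theta<\pi/2$ fixed, the number of steps per digit is of order $\kappa^{1/2}$. One-sided schemes need at least order $\kappa^{\pi/(2\pi-2\theta)}$ in the worst case (Section 5).
3. For every scheme (1.4), the worst-case convergence factor over the class is $\limsup M_k^{1/k}$ (Theorem 4.3).

Methods that use $A^*$ are classical (see e.g. [19]), and Huhtanen [15] used polynomials in $\nu$ and $\bar\nu$ for normal matrices. Some step counts are known in order of magnitude: for rectangles from Chen and Wei [7], and for sectors of fixed opening by nesting an iteration for the Hermitian part of $A$ in an outer iteration, as in [14]. To our knowledge, the exact factor for a general convex set, and a scheme attaining it for nonnormal matrices, are new.

Several ideas are borrowed. Inscribed ellipses give lower bounds for one-sided methods in [2]. Burns, Levenberg and Ma'u [6] showed that they determine the extremal function of a real convex body. With Siciak's theorem [20], this yields the scalar, asymptotic form of our first result, although we use neither. The function $H$ of Section 4 is inspired by Lempert's dual discs [16], and its positivity is used in the spirit of [3]. The random rotation in Theorem 4.2 follows [8,10].

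Section 2 collects what we need on symmetrized polynomials, and Section 3 deals with pencils and inscribed ellipses. The convergence theorems are proved in Section 4. Recurrences and explicit factors are given in Section 5.

### Notation

We write $(x,y)=x^*y$. The Moore–Penrose inverse, kernel, range and spectrum of $A$ are $A^+$, $N(A)$, $R(A)$ and $\sigma(A)$. The unit circle is $\mathbb T$.

For an operator $T$ on a finite dimensional space with scalar product $\langle\cdot,\cdot\rangle$, the adjoint is $T^\sharp$ and $\operatorname{Re}T=\frac12(T+T^\sharp)$. The field of values $W(T)=\{\langle v,Tv\rangle:\langle v,v\rangle=1\}$ is compact and convex.

## 2. Symmetrized polynomials

For a polynomial $s$ in $\nu,\bar\nu$, we abbreviate $s[T,T^\sharp]$ to $s[T]$. The map $s\mapsto s[T]$ is the linear map that sends $(\alpha\nu+\beta\bar\nu+\gamma)^j$ to $(\alpha T+\beta T^\sharp+\gamma I)^j$ for all $\alpha,\beta,\gamma$ and $j$. It therefore commutes with real affine changes of the variable $\nu\in\mathbb C=\mathbb R^2$. For normal $T$ it is the usual spectral calculus.

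We recall two inequalities for a polynomial $s$ of degree at most $k$ on a convex body $W\subset\mathbb R^d$. They pass from real to complex $s$ on considering $\operatorname{Re}(e^{i\varphi}s)$.

* *Markov's inequality* [21]. If $W$ has minimal width $w$, every derivative of $s$ along a unit vector is bounded on $W$ by $(4k^2/w)\max_W|s|$.
* *Remez's inequality* [5]. If $W'\subset W$ has relative measure at least $1-\varepsilon$, with $0<\varepsilon<1$, then

$$\max_W|s|\le\left(\frac{1+\varepsilon^{1/(2d)}}{1-\varepsilon^{1/(2d)}}\right)^k\sup_{W'}|s|. \tag{2.1}$$

The next bound is a consequence of Anderson's Weyl calculus [1].

**Lemma 2.1.** *There is an absolute constant $c$ such that*

$$\|s[T]\|\le c\,k^2\max_{W(T)}|s|$$

*for every $T$ and every $s$ of degree at most $k$, $k\ge1$.*

**Proof.** If $W=W(T)$ lies in a line, then $T$ is normal and the claim is clear. Otherwise, by John's theorem and an affine change of variable, we may assume that $W$ contains the unit disc and lies in the concentric disc of radius 2. We also assume $\max_W|s|=1$.

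Write $T=X_1+iX_2$ with $X_1,X_2$ self-adjoint, and consider the operator valued distribution

$$\mathcal W(\phi)=(2\pi)^{-2}\int_{\mathbb R^2}\hat\phi(\xi)\,e^{i\xi\cdot X}\,d\xi .$$

For $z\in\mathbb C^2$ we have $\|e^{iz\cdot X}\|\le\exp\max_{y\in W}(-y\cdot\operatorname{Im}z)$. By the Paley–Wiener–Schwartz theorem, $\mathcal W$ is supported in $W$. Differentiating $e^{i\xi\cdot X}$ at $\xi=0$ shows that $\mathcal W(s)=s[T]$.

By Markov's inequality and Taylor's formula, the derivatives of $s$ of order $j\le2$ are $O(k^{2j})$ within distance $k^{-2}$ of $W$. Multiply $s$ by a smooth cutoff that equals 1 near $W$, vanishes beyond that distance, and satisfies the same derivative bounds. The product $\phi$ has $\mathcal W(\phi)=s[T]$ and $\|\phi-k^{-4}\Delta\phi\|_{L^2}=O(1)$.

Since $e^{i\xi\cdot X}$ is unitary, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|s[T]\|\le\|\hat\phi\|_{L^1}\le O(1)\left(\int_{\mathbb R^2}\frac{d\xi}{(1+k^{-4}|\xi|^2)^2}\right)^{1/2}=O(k^2).\qquad\square$$

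## 3. Pencils of matrices and inscribed ellipses

We first isolate the regular part of the pencil, as is done in [18] for Hermitian matrices.

**Lemma 3.1.** *Under (1.2), $V$ is complementary to $N(A)$, and $\langle u,v\rangle=(u,Bv)$ is a scalar product on $V$. The restriction $T$ of $B^+A$ to $V$ is invertible, and its adjoint $T^\sharp$ is the restriction of $B^+A^*$. Condition (1.3) means that $W(T)\subset E$.*

**Proof.** We have $R(A)=R(A^*)=N(A)^\perp\subset R(B)$. Hence $B$ maps $V\subset R(B)$ bijectively onto $R(A)$, with inverse $B^+$, and is definite on $V$.

If $v\in V\cap N(A)$, then $(v,Bv)=0$, so that $v=0$. Since $\dim V=\operatorname{rank}A$, the two subspaces are complementary and $T$ is invertible. Finally, $B^+A^*$ maps into $V$, and $\langle u,Tv\rangle=(u,Av)=\langle B^+A^*u,v\rangle$ for $u,v\in V$. $\square$

We now turn to the set $E$. Let $\Lambda$ be the complex vector space of functions

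$$f(\zeta)=f_{-1}\zeta^{-1}+f_0+f_1\zeta,$$

and let $\mathcal F=\{f\in\Lambda: f(\mathbb T)\subset E\}$. This set is compact and convex.

**Lemma 3.2.** *The maximum in (1.7) exists, and*

$$\rho(E)=\max\{r\in(0,1): f(r)=0\text{ for some }f\in\mathcal F\}. \tag{3.1}$$

*Moreover $\rho(E)\le q(E)$, with equality if and only if $E$ is an ellipse.*

**Proof.** Let $Z$ be the set in (3.1). If $f_{-1}\ne0$ and $|f_{-1}|\ge|f_1|$, then $f$ is a Joukowski map. It maps the unit disc conformally onto the complement of the ellipse $F=\operatorname{conv}f(\mathbb T)$, and every ellipse arises in this way. Rotating $\zeta$, we see that $q(F)\in Z$ for every ellipse $F\subset E$.

Conversely, let $f\in\mathcal F$ vanish at $r\in(0,1)$. Then $f$ is not constant, and $F=\operatorname{conv}f(\mathbb T)$ is an ellipse in $E$. If $|f_{-1}|\ge|f_1|$, then $r=q(F)$. Otherwise $f(1/\zeta)$ is a Joukowski map for $F$. It vanishes at $1/r$ and at a point of modulus $q(F)$. The product of these two zeros is $f_1/f_{-1}$, whence $q(F)>r$.

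Since $\mathcal F$ is compact and no $f\in\mathcal F$ vanishes at 1, the nonempty set $Z$ has a largest element. This proves (3.1).

If $F$ is a proper subset of $E$, Schwarz's lemma for $\psi_F^{-1}\circ\psi_E$ gives $q(F)<q(E)$. The last assertion follows. $\square$

The maximality of $\rho=\rho(E)$ is certified by finitely many half-planes containing $E$. These will supply the coefficients of the optimal scheme.

**Theorem 3.1.** *There exist $t_j\in\mathbb T$, $a_j\in\mathbb C$ and $h_j\in\mathbb R$, $1\le j\le m$, with $m\le5$, such that $\eta=\sum_ja_j$ has modulus 1 and:*

(1) *$\operatorname{Re}(a_j\nu)\ge h_j$ for all $\nu\in E$ and all $j$, and $\sum_jh_j=0$;*

(2) *$\sum_ja_jf(t_j)=\eta f(\rho)$ for all $f\in\Lambda$;*

(3) *$\operatorname{Re}(\eta\nu)>0$ for all $\nu\in E$.*

**Proof.** Put $h(a)=\min_{\nu\in E}\operatorname{Re}(a\nu)$. We claim that it suffices to find $t_j$ and $a_j$ satisfying (2) and

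$$\sum_jh(a_j)\ge0,\qquad \operatorname{Re}(\eta\nu_0)>0\ \text{ for some }\nu_0\in E. \tag{3.2}$$

Indeed, we can then scale so that $|\eta|=1$, and choose $h_j\le h(a_j)$ with sum zero. The functions $D_j(\nu)=\operatorname{Re}(a_j\nu)-h_j$ are nonnegative on $E$ and have sum $\operatorname{Re}(\eta\nu)$. Taking $f(\zeta)=(1-\rho/\zeta)(1-\rho\zeta)$ in (2) gives

$$\sum_ja_j|t_j-\rho|^2=0. \tag{3.3}$$

Thus $\sum_j|t_j-\rho|^2D_j(\nu)$ does not depend on $\nu$. It is positive at $\nu_0$, so the $D_j$ have no common zero in $E$. This gives (3).

*Suppose first that $E$ has an interior point $\nu_0$.* Fix $r\in(\rho,1)$. The space $\Lambda_r=\{f\in\Lambda:f(r)=0\}$ has real dimension 4. By (3.1), the inequalities

$$\operatorname{Re}(af(t))\ge h(a),\qquad a,t\in\mathbb T,$$

have no common solution in $\Lambda_r$. Those with $a=\pm1,\pm i$ at three fixed points $t$ define a compact set. Hence finitely many of the inequalities are already incompatible, and by Helly's theorem so are five of them.

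Apply Farkas' lemma to these five, and absorb the multipliers into the numbers $a$. We obtain $t_j$ and $a_j$ with

$$\sum_j|a_j|=1,\qquad\sum_jh(a_j)>0,\qquad\operatorname{Re}\sum_ja_jf(t_j)=0\quad(f\in\Lambda_r).$$

Since $\Lambda_r$ is a complex space, the last sum itself vanishes. Applying this to $f-f(r)$ gives $\sum_ja_jf(t_j)=(\sum_ja_j)f(r)$ for all $f\in\Lambda$.

Let $r\downarrow\rho$ along a sequence on which the $t_j$ and $a_j$ converge. The limits satisfy (2), $\sum_j|a_j|=1$ and $\sum_jh(a_j)\ge0$. As $\operatorname{Re}(a_j\nu_0)>h(a_j)$ whenever $a_j\neq0$, they satisfy (3.2).

*Suppose now that $E$ is the segment $\{c+dy:-1\le y\le1\}$.* By Lemma 3.2, there is $\tau\in\mathbb T$ such that $g(\zeta)=c+\frac d2(\zeta/\tau+\tau/\zeta)$ vanishes at $\rho$. With $z=\rho/\tau$, take

$$(t_j)=(\tau,-\tau,i\tau,-i\tau),\qquad (a_j)=\frac1{2d}\left(-\frac{1+z}{1-z},\ \frac{1-z}{1+z},\ -i,\ i\right).$$

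Then $\eta=-2z/(d(1-z^2))$, and (2) is checked on the basis $1$, $\zeta/\tau+\tau/\zeta$, $\zeta/\tau-\tau/\zeta$.

We have $\operatorname{Re}(a_1d)<0<\operatorname{Re}(a_2d)$ and $\operatorname{Re}(a_3d)=\operatorname{Re}(a_4d)=0$. Therefore $h(a_j)=\operatorname{Re}(a_jg(t_j))$, and $\sum_jh(a_j)=0$ by (2). Since $\operatorname{Re}(a_1c)>h(a_1)$, (3.2) holds with $\nu_0=c$. $\square$

**Remark.** Suppose that $E$ lies in the right half-plane and is symmetric about the real axis. Then $\operatorname{Re}\eta>0$ by (3). Adjoining the triples $(\bar t_j,\bar a_j,h_j)$ and dividing all $a_j$ and $h_j$ by $2\operatorname{Re}\eta$, we obtain (1)–(3) with $\eta=1$ and $m\le10$.

## 4. Two-sided accelerated iterative methods

Fix data satisfying (1)–(3) of Theorem 3.1. They depend on $E$ only. For a splitting of class $E$, define the energy seminorm

$$|u|_A=\bigl(\operatorname{Re}\,\eta(u,Au)\bigr)^{1/2}. \tag{4.1}$$

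Its kernel is $N(A)$, by Lemma 3.1 and Theorem 3.1(3). For Hermitian $A$ and $\eta=1$ it is the seminorm of [18].

Replacing $A$, $b$, $E$, $a_j$ by $\eta A$, $\eta b$, $\eta E$, $a_j/\eta$, **we assume from now on that $\eta=1$.** Thus $|v|_A^2=\operatorname{Re}\langle v,Tv\rangle$ on $V$. We put

$$r_0=b-Ax_0,\qquad e_0=T^{-1}B^+r_0,\qquad P_k=I-s_k[T]\,T,\qquad P_0=I.$$

**Lemma 4.1.** *The vector $x=x_0+Qe_0$ solves (1.1), and*

$$x-x_k=QP_ke_0,\qquad |x'-x_k|=|P_ke_0| \tag{4.2}$$

*for every solution $x'$ and every seminorm $|\cdot|$ with kernel $N(A)$. Hence (1.4) converges to a solution for all $x_0$ if and only if $P_k\to0$, and the limit is then $x$.*

**Proof.** We have $Ae_0=r_0$ and $R(I-Q)=N(Q)\subset N(A)$, so $Ax=b$. The first identity is (1.4) with $B^+r_0=Te_0$. The second holds because $x'-x_k-P_ke_0\in N(A)$. Finally, $|\cdot|$ is a norm on $V$, and $e_0$ runs through $V$ as $x_0$ varies. $\square$

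If $T$ is normal, the operator norm $|P_k|_A$ is the maximum of $|p_k|$ on $\sigma(T)=\sigma(B^+A)\setminus\{0\}$. For Hermitian $A$, Lemma 4.1 thus gives back Notay's criterion and bound. To treat nonnormal $T$, we embed it in an analytic family with positive real part.

**Lemma 4.2.** *There are rational functions $\alpha,\beta,\gamma$, depending on $E$ only and analytic for $|\zeta|<1$, such that $\alpha(0)=\beta(0)=0$ and such that, whenever $W(T)\subset E$, the function*

$$H(\zeta)=\alpha(\zeta)T+\beta(\zeta)T^\sharp+\gamma(\zeta)I$$

*satisfies $H(\rho)=T$ and has positive definite real part for $|\zeta|<1$.*

**Proof.** Let

$$\varphi_j(\zeta)=\frac{|t_j-\rho|^2}{1-\rho^2}\cdot\frac{t_j+\zeta}{t_j-\zeta},\qquad\text{so that}\qquad \varphi_j(\rho)=1+\frac{\rho(\bar t_j-t_j)}{1-\rho^2}.$$

Define

$$\alpha=\tfrac12\sum_ja_j\varphi_j,\qquad\beta=\tfrac12\sum_j\bar a_j\varphi_j,\qquad\gamma=\sum_jh_j\bigl(\varphi_j(\rho)-\varphi_j\bigr). \tag{4.3}$$

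By (3.3), $\alpha(0)=\beta(0)=0$. Theorem 3.1(2) gives

$$\sum_ja_j=1,\qquad\sum_ja_jt_j=\rho,\qquad\sum_ja_j\bar t_j=1/\rho .$$

Hence $\alpha(\rho)=\frac12(1+1)=1$ and $\beta(\rho)=\frac12(1-1)=0$. Also $\gamma(\rho)=0$, so that $H(\rho)=T$.

The operators $D_j=\operatorname{Re}(a_jT)-h_jI$ are positive semidefinite, and their sum $\operatorname{Re}T$ is positive definite. We have

$$H(\zeta)=\sum_j\varphi_j(\zeta)D_j+\Bigl(\sum_jh_j\varphi_j(\rho)\Bigr)I .$$

The last scalar has real part $\sum_jh_j=0$, and each $\varphi_j$ has positive real part in the disc. The claim follows. $\square$

In particular $\gamma(0)\ne0$, and $H(\zeta)^{-1}=\sum_{j\ge0}G_j\zeta^j$ is analytic in the unit disc. Near $\zeta=0$,

$$H^{-1}=\sum_{i\ge0}(-1)^i\gamma^{-i-1}(\alpha T+\beta T^\sharp)^i ,$$

and the $i$th term is $O(\zeta^i)$. Therefore $G_j=g_j[T]$, where $g_j$ is a polynomial of degree at most $j$ that depends on $E$ only. Our main result concerns the scheme (1.4) defined by

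$$s_k^{\rm opt}=\sum_{j=0}^{k-1}\bigl(\rho^j-\rho^{2k-j}\bigr)g_j . \tag{4.4}$$

**Theorem 4.1.** *For every splitting of class $E$, every $b\in R(A)$ and every $x_0$, the scheme (1.4), (4.4) converges to the solution $x=x_0+Qe_0$, and*

$$|x-x_k|_A\le\bigl(2\rho^k+\rho^{2k}\bigr)\,|x-x_0|_A,\qquad\rho=\rho(E). \tag{4.5}$$

**Proof.** Like $H$, the function $H^{-1}$ has positive definite real part. By the matrix form of Herglotz's theorem, there is a measure $\Omega$ on $\mathbb T$, with positive semidefinite values, such that

$$\int d\Omega=G_0+G_0^\sharp,\qquad\int t^{-j}\,d\Omega=G_j\quad(j\ge1).$$

Let $K(t)=\sum_{j\in\mathbb Z}\rho^{|j|}t^j>0$ be the Poisson kernel, and put $\Phi_k=\int t^{-k}K(t)\,d\Omega(t)$. Since $\sum_{j\ge0}\rho^jG_j=H(\rho)^{-1}=T^{-1}$, termwise integration gives

$$\Phi_k=\sum_{j\ge0}\rho^{|k-j|}G_j+\rho^k(T^\sharp)^{-1}.$$

Thus $\Phi_0=T^{-1}+(T^\sharp)^{-1}$ and

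$$\rho^k\Phi_k=T^{-1}-s_k^{\rm opt}[T]+\rho^{2k}(T^\sharp)^{-1}.$$

Multiplying on the right by $T$, we find

$$P_k=\rho^k\,\Phi_kT-\rho^{2k}\,(T^\sharp)^{-1}T. \tag{4.6}$$

The Cauchy–Schwarz inequality for the positive measure $K\,d\Omega$ gives

$$|\langle u,\Phi_kv\rangle|^2\le\langle u,\Phi_0u\rangle\,\langle v,\Phi_0v\rangle .$$

Moreover $\langle Tv,\Phi_0Tv\rangle=2|v|_A^2$ for all $v\in V$. For $e\in V$ and $w=\Phi_kTe$, it follows that

$$|w|_A^2=\operatorname{Re}\langle Tw,\Phi_kTe\rangle\le2\,|w|_A\,|e|_A,$$

whence $|w|_A\le2|e|_A$. For $w'=(T^\sharp)^{-1}Te$, we have

$$|w'|_A^2=\operatorname{Re}\langle T^\sharp w',w'\rangle=\operatorname{Re}\langle Te,(T^\sharp)^{-1}Te\rangle=\operatorname{Re}\langle e,Te\rangle=|e|_A^2 .$$

Now (4.6) gives $|P_k|_A\le2\rho^k+\rho^{2k}$, and Lemma 4.1 completes the proof. $\square$

The factor $\rho$ cannot be improved, even outside the family (1.4). Consider methods that receive $b$ and have access to $A$ only through a number of *rounds*. In each round the method chooses at most $\ell$ vectors, and then receives their products by $A$ and by $A^*$. Its choices and its output may be any measurable functions of the data received so far and of random numbers.

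**Theorem 4.2.** *Let $k\ge1$.*

(1) *Every polynomial $s_k$ of degree less than $k$ has $M_k\ge\rho^k$.*

(2) *Given $\ell\ge1$ and $0<\varepsilon<1$, there is an order $n$ with the following property. For every method with $k-1$ rounds, there exist a splitting of class $E$ of that order, with $B=I$ and $A$ normal, and a vector $b=Ax\neq0$, such that the output $y$ satisfies*

$$|x-y|_A\ge(1-\varepsilon)\rho^k|x|_A$$

*with probability at least $1-\varepsilon$.*

**Proof.** (1) Choose $f\in\mathcal F$ with $f(\rho)=0$. By Poisson's formula, $(\rho^j)_{0\le j\le2k}$ lies in the convex hull of the curve $\{(t^j)_{0\le j\le 2k}:t\in\mathbb T\}$. Hence there are points $z_1,\dots,z_N\in\mathbb T$ and weights $w_i>0$ such that $\sum_iw_i\,g(z_i)=g(\rho)$ for all polynomials $g$ of degree at most $2k$. In particular $\sum_i w_i=1$. Put $\nu_i=f(z_i)\in E$.

On $\mathbb T$, the function $\bar f$ coincides with an element $\tilde f$ of $\Lambda$. The function $g=\zeta^k\bigl(1-f\,s_k(f,\tilde f)\bigr)$ is a polynomial of degree at most $2k$, with $g(\rho)=\rho^k$ and $|g(z_i)|=|p_k(\nu_i)|$. Therefore

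$$\sum_iw_i|p_k(\nu_i)|^2\ge\rho^{2k}, \tag{4.7}$$

which proves (1).

(2) Let $A_0=\operatorname{diag}(\nu_i)$, and let $u$ have components $(w_i/\operatorname{Re}\nu_i)^{1/2}$, so that $|u|_{A_0}=1$. Let $X_j$ be the space of the vectors $s[A_0]A_0u$ with $\deg s\le j$. Both $A_0$ and $A_0^*$ map $X_j$ into $X_{j+1}$. By (4.7),

$$|u-v|_{A_0}\ge\rho^k\quad\text{for all }v\in X_{k-1}. \tag{4.8}$$

In $\mathbb C^N\otimes\mathbb C^L$, take

$$A=U(A_0\otimes I)U^*,\qquad x=U(u\otimes e),\qquad b=Ax,$$

where $e$ is a fixed unit vector and $U$ is a Haar distributed unitary matrix. By averaging, it suffices to prove the estimate for a deterministic method and this random problem, with $L$ independent of the method.

We reveal $U$ gradually on a subspace

$$\mathcal K=X_j\otimes e+\mathbb C^N\otimes Z,$$

starting from $j=0$ and $Z=\{0\}$, which determines $b$. Each disclosure will be a value of $U$ or $U^*$ at a vector determined by the earlier ones. Thus, given everything revealed, $U$ remains a uniformly distributed isometry from $\mathcal K^\perp$ onto $(U\mathcal K)^\perp$.

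Write a vector chosen by the method as an element of $U\mathcal K$ plus a multiple of a unit vector $v\perp U\mathcal K$. Then $U^*v$ has the law of $g/\|g\|$, with $g$ standard Gaussian in $\mathcal K^\perp$. Reveal $U^*v$, regard it as an $N\times L$ matrix, add its rows to $Z$, and reveal $U$ on the enlarged $\mathcal K$. The chosen vector now lies in $U\mathcal K$.

When all vectors of a round have been treated, increase $j$ by one and reveal $U$ on the new $\mathcal K$. This determines all the answers of the round. Treat the output as one last chosen vector, so that

$$U^*y\in X_{k-1}\otimes e+\mathbb C^N\otimes Z .$$

Let $e'$ be the component of $e$ orthogonal to $Z$. Projecting the second factor onto $Z^\perp$ does not increase the energy norm of $A_0\otimes I$. Hence (4.8) gives $|x-y|_A\ge\rho^k\|e'\|$.

It remains to show that $\|e'\|\to1$ in probability as $L\to\infty$. Consider one enlargement of $Z$, with $e'$ taken just before it. The rows of $g$ are orthogonal to $Z$, and $\mathcal K^\perp$ contains $\mathbb C^N\otimes(Z+\mathbb Ce)^\perp$. Thus

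$$g=\xi\otimes e'/\|e'\|+\Gamma,$$

where $\|\xi\|^2$ has mean at most $N$, and $\Gamma$ is a standard Gaussian matrix with $N$ rows and at least $L-1-k\ell N$ columns.

Let $\sigma_N(\Gamma)$ be the least singular value of $\Gamma$. A unit vector in the row space of $g$ has a component of modulus at most $\|\xi\|/\sigma_N(\Gamma)$ along $e'/\|e'\|$. The enlargement therefore multiplies $\|e'\|^2$ by at least $1-\|\xi\|^2/\sigma_N(\Gamma)^2$. By the law of large numbers, this factor tends to 1 in probability, uniformly over the methods. There are at most $k\ell$ enlargements, and the result follows. $\square$

We can now extend Notay's criterion to arbitrary polynomials $s_k$. Let $\mathcal M_k$ be the supremum of $|P_k|_A$ over all splittings of class $E$, of any order. By (4.2), this is the worst-case relative error of (1.4).

**Theorem 4.3.** *There is a constant $c_E$, depending on $E$ only, such that every scheme (1.4) satisfies*

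$$M_k\le\mathcal M_k\le c_E\,k^2M_k. \tag{4.9}$$

*For $0<r<1$, the following statements are equivalent:*

(1) *for every splitting of class $E$, every $b\in R(A)$ and every $x_0$, there is a solution $x$ with $\limsup\|x_k-x\|^{1/k}\le r$;*

(2) *$\limsup|p_k(\nu)|^{1/k}\le r$ for every $\nu\in E$;*

(3) *$\limsup M_k^{1/k}\le r$;*

(4) *$\limsup\mathcal M_k^{1/k}\le r$.*

**Proof.** The splittings of order one, with $A=\nu\in E$ and $B=1$, give $M_k\le\mathcal M_k$ and (1) $\Rightarrow$ (2). Theorem 4.1 applied to them gives $|1-\nu s_k^{\rm opt}|\le3\rho^k$ on $E$. Since $\rho^k\le M_k$ by Theorem 4.2(1),

$$\max_E|s_k^{\rm opt}-s_k|\le4M_k\big/\min_E|\nu| .$$

Now write

$$P_k=\bigl(I-s_k^{\rm opt}[T]\,T\bigr)+(s_k^{\rm opt}-s_k)[T]\,T .$$

The first term has energy norm at most $3\rho^k\le3M_k$. We bound the second by Lemma 2.1 and the inequality $\|T\|\le2\max_E|\nu|$. Passing to the energy norm costs a factor of at most $(\max_E\operatorname{Re}\nu/\min_E\operatorname{Re}\nu)^{1/2}$. This proves (4.9), and with it (3) $\Rightarrow$ (4). Lemma 4.1 gives (4) $\Rightarrow$ (1).

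Finally, assume (2) and let $r'>r$. The closed sets

$$E_j=\{\nu\in E:\ |p_k(\nu)|\le r'^{\,k}\text{ for all }k\ge j\}$$

increase to $E$, so their relative measure tends to 1. We use area, or length if $E$ is a segment. Applying (2.1) to $E_j$ and letting $j\to\infty$, we get $\limsup M_k^{1/k}\le r'$. This proves (3). $\square$

**Remark.** By (4.9), the condition $k^2M_k\to0$ ensures convergence to a solution. Unlike in the Hermitian case, $M_k\to0$ does not. Take $E=\{|\nu-2|\le1\}$, $B=I$ and $A=2I+J$, with $J=\left(\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right)$. Since $J^2=0$, for $j\ge1$ the polynomial $|\nu-2|^{2j}$ is mapped to

$$\binom{2j}{j}^{-1}\bigl((JJ^*)^j+(J^*J)^j\bigr)=4^j\binom{2j}{j}^{-1}I\sim\sqrt{\pi j}\,I .$$

Adding $k^{-1/4}|\nu-2|^{2j}$, with $j=\lfloor(k-1)/2\rfloor$, to $s_k^{\rm opt}$ gives a scheme with $M_k\to0$ and $P_k$ unbounded. We do not claim that the exponent 2 in (4.9) is the best possible.

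## 5. Practical schemes

### 5.1. A short recurrence

The optimal scheme can be run without forming any symmetrized product. Let $d(\zeta)=\prod_{j=1}^m(1-\zeta/t_j)$. By (4.3), the functions $d$, $d\alpha$, $d\beta$ and $d\gamma$ are polynomials of degree at most $m$. Substitute $\zeta=\rho z$, and denote their coefficients of $z^i$ by $d_i$, $\alpha_i$, $\beta_i$ and $\gamma_i$. Then $\alpha_0=\beta_0=0$, $\gamma_0\neq0$, and $d_i=0$ for $i>m$.

**Theorem 5.1.** *With $x_{-1}=x_0$ and $c_j=0$ for $j<0$, the iterates of Theorem 4.1 are generated, for $k\ge0$, by*

$$
\begin{aligned}
\gamma_0c_k&=QB^+\Bigl(d_kr_0-\sum_{i=1}^m\bigl(\alpha_iAc_{k-i}+\beta_iA^*c_{k-i}\bigr)\Bigr)-\sum_{i=1}^m\gamma_ic_{k-i},\\
x_{k+1}&=x_k+\rho^2(x_k-x_{k-1})+(1-\rho^2)\,c_k .
\end{aligned}\tag{5.1}
$$

**Proof.** Put $c_j=\rho^jQG_jB^+r_0$. Compare the coefficients of $z^k$ in $(dH)H^{-1}=d\,I$, apply both sides to $B^+r_0$, and multiply by $Q$. Since $AQ=A$ and $A^*Q=A^*$, this gives the first relation. The second follows from

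$$x_k-x_0=\sum_{j<k}\bigl(1-\rho^{2(k-j)}\bigr)c_j.\qquad\square$$

Each step solves one consistent system with $B$. Any solution of it may be taken, because $Q$ annihilates $N(B)$. The only new products are $Ac_{k-1}$ and $A^*c_{k-1}$. Given $r_0$, the iterate $x_k$ thus requires $k-1$ rounds with $\ell=1$, which is the setting of Theorem 4.2.

### 5.2. Sets symmetric about the real axis

Let $E$ be symmetric about the real axis and lie in the right half-plane. If $f\in\mathcal F$ vanishes at $\rho$, so does $\frac12\bigl(f(\zeta)+\overline{f(\bar\zeta)}\bigr)$, which belongs to $\mathcal F$ and has real coefficients. By the proof of Lemma 3.2, the maximum in (1.7) is therefore attained by a symmetric ellipse.

The ellipse with real axis $[\mu',\lambda']$ and vertical semi-axis $\omega'$ has the Joukowski map

$$f(\zeta)=\frac{\lambda'+\mu'}2-\frac{\lambda'-\mu'}4\Bigl(\frac1\zeta+\zeta\Bigr)-\frac{\omega'}2\Bigl(\frac1\zeta-\zeta\Bigr).$$

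With $\zeta=(\chi-1)/(\chi+1)$, the equation $f(\zeta)=0$ becomes $\mu'\chi^2-2\omega'\chi-\lambda'=0$. Consequently

$$\rho(E)=\frac{\chi-1}{\chi+1},\qquad\chi=\max\frac{\omega'+\sqrt{\omega'^2+\mu'\lambda'}}{\mu'}, \tag{5.2}$$

where the maximum is over the symmetric ellipses contained in $E$.

*Rectangles*

Let $E$ be given by $0<\mu\le\operatorname{Re}\nu\le\lambda$ and $|\operatorname{Im}\nu|\le\omega$. The quotient in (5.2) increases with $\lambda'$ and $\omega'$ and decreases with $\mu'$, so that

$$\chi=\frac\omega\mu+\sqrt{\frac{\omega^2}{\mu^2}+\frac\lambda\mu}. \tag{5.3}$$

Writing $T=X+iY$ with $X,Y$ self-adjoint, one may take

$$
\begin{aligned}
H(\zeta)={}&\frac{1-\rho^2}{4\rho}\left[\frac{1+\zeta}{1-\zeta}(X-\mu)+\frac{1-\zeta}{1+\zeta}(\lambda-X)\right]\\
&+\frac{1+\rho^2}{4\rho}\left[\frac{1+i\zeta}{1-i\zeta}(\omega+Y)+\frac{1-i\zeta}{1+i\zeta}(\omega-Y)\right].
\end{aligned}
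$$

This function has positive definite real part, is scalar at $0$, and equals $T$ at $\rho$ because $\mu\chi^2=2\omega\chi+\lambda$. It gives (5.1) with $d(\zeta)=1-\zeta^4$. For $\omega=0$ we recover the Chebyshev factor of [18].

*Truncated sectors*

Let $E$ be given by $0<\mu\le\operatorname{Re}\nu\le\lambda$ and $|\arg\nu|\le\theta$, where $0<\theta<\pi/2$ and $\kappa=\lambda/\mu>1$. A symmetric ellipse lies in the angle $|\arg\nu|\le\theta$ exactly when $\omega'^2\le\mu'\lambda'\tan^2\theta$. Hence

$$\chi=\sqrt\kappa\;\frac{1+\sin\theta}{\cos\theta}. \tag{5.4}$$

For comparison, $E$ contains the triangle with vertex $\mu$, opening $2\theta$ and base on $\operatorname{Re}\nu=\lambda$. After scaling this triangle to height one, the origin lies at distance $1/(\kappa-1)$ from a vertex with exterior angle $2\pi-2\theta$. The Schwarz–Christoffel formula and the monotonicity of $q$ give, for fixed $\theta$ and $\kappa\to\infty$,

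$$1-q(E)=O\bigl(\kappa^{-\pi/(2\pi-2\theta)}\bigr),\qquad\text{whereas}\qquad 1-\rho(E)\sim\frac{2\cos\theta}{1+\sin\theta}\,\kappa^{-1/2}.$$

The worst-case gain over every one-sided scheme is thus a positive power of $\kappa$.

*Circular segments*

Let $E$ be given by $|\nu|\le1$ and $\operatorname{Re}\nu\ge\cos\theta$, where $0<\theta<\pi/2$. A symmetric ellipse in $E$ has $\mu'\ge\cos\theta$ and $\omega'\le\sin\theta$. Its highest point lies in the unit disc, so

$$\omega'^2+\mu'\lambda'\le\omega'^2+\tfrac14(\mu'+\lambda')^2\le1 .$$

The vertical chord gives equality throughout. Therefore $\chi=(1+\sin\theta)/\cos\theta$, that is,

$$\rho(E)=\tan(\theta/2). \tag{5.5}$$

This applies in particular when $\|T\|\le1$ and $\operatorname{Re}T\ge\cos\theta$. In that setting Elman's estimate [13] has the factor $\sin\theta$, which was lowered in [3,4] to $q(E)=2\sin\bigl(\theta/(4-2\theta/\pi)\bigr)$.

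## 6. Concluding remarks

The number

$$\kappa(E)=\left(\frac{1+\rho(E)}{1-\rho(E)}\right)^2$$

plays for splittings of class $E$ the role of Notay's condition number $\kappa(B^+A)$, to which it reduces when $E=[\nu_{\min},\nu_{\max}]$. In terms of it, the optimal factor keeps the Hermitian form $(\sqrt{\kappa(E)}-1)/(\sqrt{\kappa(E)}+1)$. Neither singularity nor nonnormality worsens this factor: the lower bound is proved with regular normal matrices, while the upper bound holds for the whole class.

As an illustration, take the discrete Neumann problem on an $N\times N$ grid with complex conductivities. Its matrix is $A=\sum_ec_e\,d_ed_e^*$, where $d_e$ is the incidence vector of the edge $e$. Suppose that $1\le\operatorname{Re}c_e\le K$ and $|\arg c_e|\le\theta$, with $0<\theta<\pi/2$. Both $A$ and $A^*$ have the constants as kernel, and $B=I$ gives a truncated sector with $\mu=4\sin^2(\pi/2N)$ and $\lambda=8K$. For fixed $K$ and $\theta$, (5.1) gains a digit in $O(N)$ steps, as in the case of real conductivities. A one-sided scheme that is to work for the whole sector needs at least order $N^{\pi/(\pi-\theta)}$ steps.

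These statements assume exact arithmetic and a known set $E$. Optimality refers to the worst case over the class, in unrestricted dimension, and is counted per round. If products by $A$ and by $A^*$ are counted separately, Theorem 4.2 shows only that (5.1) is asymptotically within a factor 2 of the optimum. The exact constant for that measure of cost is not determined here.
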